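# Responses as parity checks: sharp limits for supervised community detection from a sublinear sample of networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In supervised community detection, $N$ networks on $n$ nodes and one scalar response per network all depend on the same partition of the nodes. We determine how much the responses add to the networks. We take a fixed number of communities of comparable sizes, independent edges with a common variance, $N=n^{\alpha+o(1)}$ with $0<\alpha<1$, and network signal of the order of the exact recovery threshold. For two communities, let $a\log n$ and $b\log n$ be the Chernoff information about one node in the networks and in the responses. With Gaussian noise, and response noise that is at least inverse polynomial, the optimal number of misclassified nodes is $n^{1-a+o(1)}$ if $a+\alpha<1$ and $n^{1-a-b+o(1)}$ if $a+\alpha>1$. The responses therefore either leave the exponent unchanged or help as much as if all other labels were known, and the exact recovery threshold is $a+\min(\alpha,b)=1$. An algorithm that does not know the connectivity matrices, coefficients or response noise level attains these rates for all sub-Gaussian noise. It runs in polynomial time under a separation condition. For Gaussian noise with small response variance and known parameters, we also locate the jump with a sharp constant: the optimal error falls from at least order $N$ to zero when the capacity of the responses passes the entropy left by the networks.

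## 1 Introduction

Neuroimaging studies often record a connectivity network and a phenotype for each subject. Arroyo and Levina (2020) proposed to use both to divide the nodes into communities. In their model the networks follow weighted stochastic block models with a shared partition, and the phenotype is linear in the network, with coefficients that are constant on the cells of that partition. They bounded the error of spectral clustering on the response-weighted average of the networks. In their simulations, supervised clustering needed much less community signal than an unsupervised benchmark. It is then natural to ask how much any method can gain from the responses.

Without responses, the limits are well understood. If $J$ is the Chernoff information about one node, then about $ne^{-J}$ nodes are misclassified, and exact recovery occurs at $J=\log n$ (Abbe et al., 2016; Abbe and Sandon, 2015; Mossel et al., 2016; Zhang and Zhou, 2016). Weighted and multilayer versions are due to Xu et al. (2020) and Chen et al. (2022). Side information attached to individual nodes has been treated by Saad and Nosratinia (2018), Dreveton et al. (2023) and Asadi et al. (2026), among others. These thresholds come from a *genie-aided* test of one node, with all other labels revealed.

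The closest earlier work adds a sublinear number of measurements to a block model. Gadde et al. (2016) showed that about $ne^{-J}$ label queries are necessary below the threshold, and that a larger but sublinear number of adaptive queries can suffice. For neighborhood queries, Basu et al. (2026) showed that a sublinear budget can move the threshold when spent adaptively, but not when spread uniformly.

Responses differ from these sources of information, because each one depends on all the labels. We show that they act as parity checks on the labeling obtained from the networks. If the networks leave fewer than about $N$ errors, the responses deliver their full genie-aided information. If they leave polynomially more, the responses do not change the error exponent. For a fixed response noise level, the exact recovery threshold moves from $J=\log n$ to $J=\log(n/N)$. We prove the lower bounds for Gaussian noise and the matching upper bounds for sub-Gaussian noise, with any fixed number of communities. To our knowledge, these are the first matching bounds for the joint use of networks and responses. The genie-aided threshold is not the correct one in this model.

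Several ideas are borrowed. Using random checks to remove residual uncertainty goes back to Slepian and Wolf (1973). Reeves et al. (2019) proved an all-or-nothing transition for sparse regression. Our algorithm follows the scheme of rough clustering followed by local refinement (Gao et al., 2017). Its analysis combines the contraction method of Gao and Zhang (2022) with restricted isometry (Candès and Tao, 2005; Blumensath and Davies, 2009).

Section 2 sets up the model and Section 3 describes the algorithms. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Supervised community detection with informative networks

The true labeling is $z\in[K]^n$, with membership matrix $Z$ and community sizes $n_k$. We collect the weights of edge $(u,v)$ over the subjects in a vector $A_{uv}=A_{vu}\in\mathbb R^N$, and set $A_{uu}=0$. The model is
$$A_{uv}=R_{z_uz_v}+G_{uv}\quad(u\ne v),\qquad Y=f(z,C)+\sigma\epsilon,\qquad f(x,C)=\sum_{u\ne v}C_{x_ux_v}A_{uv}.$$
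Here $R_{kl}=R_{lk}\in\mathbb R^N$ holds the subject-specific means of cell $(k,l)$, $G_{uu}=0$, and $C$ is a symmetric $K\times K$ matrix. In coordinates, $Y_m=\langle A^{(m)},ZCZ^T\rangle+\sigma\epsilon_m$. This is the model of Arroyo and Levina (2020), with the noise variance normalized in place of the total variance.

The loss $d(x,z)$ is the number of nodes on which $x$ and $z$ disagree, minimized over permutations of the labels. We write $L=\log n$, and $\|\cdot\|$ for the Euclidean and spectral norms. Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $n$.

## 3 Algorithms for combining networks and responses

### 3.1 Spectral initialization

The first algorithm is the spectral method of Arroyo and Levina (2020), with the eigenvectors scaled by their eigenvalues.

**Algorithm 1.**

1. Form the matrix $\hat\Sigma_{uv}=\langle Y,A_{uv}\rangle/N$ and its best rank-$K$ approximation $\hat\Sigma_K$.
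2. Cluster the rows of $\hat\Sigma_K$ by a constant-factor approximation to $K$-means (Kanungo et al., 2004).

### 3.2 Iterative refinement

For a labeling $x$, let $n_j(x)$ be its class sizes and $\hat R_{kl}(x)$ the average of $A_{uv}$ over its cell $(k,l)$. Define
$$D_{uj}(x)=\sum_{v:x_v=j}A_{uv},\qquad S_u(l;x)=\sum_j\Big\{\langle\hat R_{lj}(x),D_{uj}(x)\rangle-\tfrac12n_j(x)\|\hat R_{lj}(x)\|^2\Big\}.$$
The score $S_u(l;x)$ measures how well label $l$ explains the edges at $u$.

Next, let $\hat C$ minimize $\|Y-f(x,C')\|$ over symmetric $C'$. Put $e=Y-f(x,\hat C)$ and $\hat\sigma^2=\|e\|^2/N$. Moving $u$ to class $l$ gives the residual and joint criterion
$$e_u(l)=e-2\sum_j(\hat C_{lj}-\hat C_{x_uj})D_{uj}(x),\qquad Q_u(l;x)=\tfrac12\|e_u(l)\|^2-\hat\sigma^2S_u(l;x).$$

**Algorithm 2.** The input is a labeling $x$. All nodes are updated simultaneously, and all estimates are recomputed after each update.

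1. Repeat $\lceil\log_2n\rceil+1$ times: set $x_u\leftarrow\arg\max_lS_u(l;x)$.
2. Compute $\hat a=\min_{k\ne l}(8L)^{-1}\sum_jn_j(x)\|\hat R_{kj}(x)-\hat R_{lj}(x)\|^2$. If $\hat a+(\log N)/L\le1$, return $x$.
3. Repeat $\lceil\log_2n\rceil+1$ times: set $x_u\leftarrow\arg\min_lQ_u(l;x)$. Return $x$.

Both algorithms run in polynomial time. Neither uses $R$, $C$ or $\sigma$.

## 4 Theory

**Assumption 1 (Noise).** The variables $G^{(m)}_{uv}$, $u<v$, and $\epsilon_m$ are independent and centered. Uniformly, they have bounded sub-Gaussian norms and variances $1+o(1)$.

**Assumption 2 (Scaling).**

(i) $K\ge2$ is fixed, $n_k/n\to\nu_k>0$, and $N=n^{\alpha+o(1)}$ with $0<\alpha<1$.

(ii) $\max_{k,l}\|R_{kl}\|^2\lesssim L/n$. For $k\ne l$, the quantity $J_{kl}=\frac n8\sum_j\nu_j\|R_{kj}-R_{lj}\|^2$ satisfies $J_{kl}/L\to a_{kl}>0$.

(iii) $C$ is fixed and has distinct rows, $\sigma\ge n^{-c}$ for some constant $c$, and $\sigma^2L/(Nn)\to s\in[0,\infty)$.

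Part (ii) is the usual scaling for exact recovery. Some lower bound on $\sigma$ is needed, since one noiseless response with Gaussian edges and known $C$ identifies the partition. Define
$$c_{kl}=\sum_j\nu_j(C_{kj}-C_{lj})^2,\qquad b_{kl}=\frac{c_{kl}}{2s}\in(0,\infty],\qquad a=\min_{k\ne l}a_{kl}.$$
With Gaussian noise and all other labels revealed, $a_{kl}$ and $b_{kl}$ are the contributions of the networks and the responses to the exponent for testing label $k$ against $l$. A fixed $\sigma$ gives $b_{kl}=\infty$. The exponent of the full problem is
$$\theta=\begin{cases}a,&a+\alpha<1,\\ \min_{k\ne l}(a_{kl}+b_{kl}),&a+\alpha\ge1.\end{cases}$$

In the *Gaussian model*, Assumption 2 holds, all noise variables are standard normal, the labels are drawn independently from $\nu$, and estimators may use $R$, $C$, $\sigma$ and $\nu$.

**Theorem 1 (Lower bound).** In the Gaussian model, suppose $\theta<1$. For every $\eta>0$, every estimator $\hat z(A,Y)$ satisfies $d(\hat z,z)\ge n^{1-\theta-\eta}$ w.h.p. If $a<1$, every estimator based on $A$ alone satisfies $d(\hat z,z)\ge n^{1-a-\eta}$ w.h.p.

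The upper bound needs a consistent starting point. For fixed $z$, let $\mu=\mathbb EY$ and $F_{kl}=\langle\mu,R_{kl}\rangle/N$. Up to a bounded term, this is the matrix $F$ of Arroyo and Levina (2020). Its entries are $O(nL/N)$.

**Condition 1.** The rows of $F$ satisfy $\min_{k\ne l}\|F_{k\cdot}-F_{l\cdot}\|\gtrsim nL/N$.

**Proposition 1.** Under Assumptions 1 and 2, each of the following labelings $x$ satisfies $d(x,z)\lesssim n/L$ w.h.p.:

(a) a minimizer of $\sum_{u\ne v}\|A_{uv}-R'_{x_ux_v}\|^2$ over $x$ and symmetric $R'$;

(b) the output of Algorithm 1, if Condition 1 holds.

**Theorem 2 (Upper bound).** Under Assumptions 1 and 2, start Algorithm 2 from a possibly data-dependent $x$ with $d(x,z)=o_P(n)$. Fix $\eta>0$. Step 1 ends with at most $n^{1-a+\eta}$ errors w.h.p. If $a+\alpha\ne1$, the output satisfies $d(\hat z,z)\le n^{1-\theta+\eta}$ w.h.p.

Since the loss is an integer, a bound below one means exact recovery. The two theorems give the following threshold.

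**Corollary 1.** Under Assumptions 1 and 2, exact recovery is possible w.h.p. if
$$\min_{k\ne l}\big\{a_{kl}+\min(\alpha,b_{kl})\big\}>1,$$
and takes polynomial time if Condition 1 also holds. If the minimum is below one, every estimator fails w.h.p. in the Gaussian model.

The information from the responses is thus capped at $\log N$. For example, let $\sigma$ be fixed and $a+\alpha<1$. The genie-aided exponent is then infinite, yet every estimator makes at least $n^{1-a-o(1)}$ errors. Throughout this regime, the bound on $\|\hat Z-ZO\|_F$ in Theorem 2 of Arroyo and Levina (2020) exceeds the trivial value $\sqrt{2n}$, because their $\lambda^*$ is $O(L/(nN))$.

Our last result locates the jump at $a+\alpha=1$. Draw $\zeta$ from $\nu$ and independent $\xi_1,\dots,\xi_K\sim\mathcal N(0,I_N)$. Let
$$H=n\cdot\operatorname{Entropy}\big(\zeta\mid(\sqrt{n\nu_j}\,R_{\zeta j}+\xi_j)_{j\in[K]}\big),$$
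measured in nats.

**Theorem 3 (Location of the jump).** In the Gaussian model, suppose $a+\alpha=1$ and $\sigma^2=n^{\gamma+o(1)}$ with $\gamma<1+\alpha$. Put $H^*=\frac12(1+\alpha-\gamma)NL$.

(a) If $\limsup H/H^*<1$, some estimator recovers the partition exactly w.h.p.

(b) If $\liminf H/H^*>1$, every estimator satisfies $d(\hat z,z)\gtrsim N$ w.h.p.

The proof shows that $H$ is the uncertainty left by the networks. After they are used, each response is predictable up to a variance of $n^{1+\alpha+o(1)}$, and $H^*$ is the capacity of $N$ Gaussian channels with this power and noise variance $\sigma^2$.

**Example.** Take two communities with $\nu=(\frac12,\frac12)$, $C=2I$, fixed $\sigma$, and $R_{11}=R_{22}=-R_{12}=t\in\mathbb R^N$. Then $J=J_{12}=n\|t\|^2/2$. Condition 1 holds, because $F_{11}=-F_{12}\sim n^2\|t\|^2/N$.

The networks alone require $J\ge(1-o(1))\log n$. With the responses, $J\ge(1-\alpha+\eta)\log n$ suffices in polynomial time. For $N=n^{0.9}$, the threshold is ten times smaller. The signs of the entries of $t$ may be arbitrary and unknown, a feature that creates a low-degree barrier in unsupervised sparse multilayer models (Lei et al., 2023).

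Here $H=n\,\mathbb E\log(1+e^\lambda)$ with $\lambda\sim\mathcal N(-4J,8J)$. The density of $\lambda$ at $y$ is $(16\pi J)^{-1/2}e^{-J-y/2-y^2/(16J)}$, and $\int\log(1+e^y)e^{-y/2}dy=2\pi$. Dominated convergence gives $H\sim\frac n2\sqrt{\pi/J}\,e^{-J}$. When $a+\alpha=1$, we obtain $H/H^*\sim e^{J^*-J}$, where
$$J^*=\log\frac nN-\frac32\log\log n+\frac12\log\frac{\pi}{(1-\alpha)(1+\alpha)^2}.$$
For every fixed $\delta>0$, exact recovery is possible in the Gaussian model at $J=J^*+\delta$. At $J=J^*-\delta$, every estimator makes at least order $N$ errors.

## 5 Discussion

Arroyo and Levina (2020) suggested a loss that balances prediction against the strength of the communities. The criterion $Q_u$ is such a loss, and Theorems 1 and 2 show that using it after a network-only stage gives the best possible exponent.

The results are asymptotic and require fixed $K$, independent edges and a common edge variance. The lower bounds use Gaussian noise, and other edge distributions may carry more information. Without Condition 1, our initialization is an exhaustive search. The estimator in Theorem 3 is also exhaustive and uses the parameters. We do not know whether its constant can be reached in polynomial time.

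## A Appendix

### A.1 Preliminaries

We fix $z$ with $n_k/n\to\nu_k$. In the Gaussian model we condition on $z$ when bounding the noise, and may assume $|n_k/n-\nu_k|\le n^{-1/3}$. Put $r_0=\lfloor N/L^2\rfloor$. For a labeling $x$, write $E=\{u:x_u\ne z_u\}$ and $r=|E|$.

Let $D(x)$ be the $N\times nK$ matrix with columns $D_{uj}(x)$, and $D_U(x)$ its submatrix with $u\in U$. Let $X(x)$ be the matrix of the linear map $C'\mapsto f(x,C')$. Its $K'=K(K+1)/2$ columns are the cell sums, and $P(x)$ is the projection onto their span. We omit the argument when $x=z$, and a tilde means that $A$ is replaced by $G$.

Let $V$ be the span of the vectors $R_{kl}$, with projection $P_V$. The columns of $D-\tilde D$ and $X-\tilde X$ lie in $V$, and $\|D_{uj}-\tilde D_{uj}\|\lesssim\sqrt{nL}$.

**Lemma 1.** Let $\phi(k,v)$ and $\psi(k,v)$ be vectors. Suppose $\sum_{v\ne u,u'}\|\psi(z_u,v)-\psi(z_{u'},v)\|^2\ge\Delta$ whenever $z_u\ne z_{u'}$. Then every labeling $x$ satisfies
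$$\sum_{u\ne v}\|\phi(x_u,v)-\psi(z_u,v)\|^2\gtrsim\Delta\,d(x,z).$$

*Proof.* Take a maximal family of $t$ disjoint pairs with $x_u=x_{u'}$ and $z_u\ne z_{u'}$. Each pair contributes at least $\Delta/2$. If $2t\ge\min_kn_k$, then $t\gtrsim n$ and we are done. Otherwise all $K$ communities occur among the unpaired nodes, and on those nodes each class of $x$ lies in one community. Hence $d(x,z)\le2t$. ∎

**Lemma 2.** The following hold w.h.p., uniformly in all indices.

(a) $\|\sum_{u,v}p_uq_vG_{uv}\|\lesssim\sqrt n\|p\|\|q\|$ and $\|\sum_{u,v}p_uq_vA_{uv}\|\lesssim\sqrt{nL}\|p\|\|q\|$ for all $p,q\in\mathbb R^n$.

(b) For $|U|\le2r_0$, $D_U^TD_U$ is within $o(Nn)$ in spectral norm of the diagonal matrix with entry $Nn\nu_j$ at $(u,j)$.

(c) $\|\tilde X\|\lesssim n\sqrt N$, and the smallest singular value satisfies $s_{\min}(X)\gtrsim n\sqrt N$. Moreover,
$$\|\tilde X^T\tilde D_{uj}\|\lesssim n^{3/2}\sqrt{NL},\qquad\|P_V\tilde D_{uj}\|+\|PD_{uj}\|\lesssim\sqrt{nL}.$$

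(d) $\|\epsilon\|^2\sim N$, $\ \|\epsilon\|_\infty+\|P_V\epsilon\|+\|P\epsilon\|\lesssim\sqrt L$, and $|\langle\epsilon,D_{uj}\rangle|\lesssim\sqrt{NnL}$.

*Proof.* (a) For unit vectors $p,q,w$, the sum $\sum p_uq_v\langle w,G_{uv}\rangle$ has bounded sub-Gaussian norm. Take a union bound over $1/4$-nets of the three spheres, which have $e^{O(n)}$ points. The mean of $A$ contributes $O(\|p\|_1\|q\|_1\sqrt{L/n})$.

(b) Let $y$ be a unit vector supported on $U\times[K]$. Then $\tilde Dy=\sum_{u<v}(y_{uz_v}+y_{vz_u})G_{uv}$, and the squared coefficients sum to $\sum_{u,j}n_jy_{uj}^2+O(|U|)$. The coordinates of $\tilde Dy$ are thus independent, with sub-Gaussian norm $O(\sqrt n)$ and variance $n\sum\nu_jy_{uj}^2+o(n)$. By Bernstein's inequality, $\|\tilde Dy\|^2$ deviates from its mean by more than $NnL^{-1/4}$ with probability at most $2e^{-cN/\sqrt L}$. The sets $U$ and their $1/4$-nets give $e^{O(N/L)}$ events. Finally, $\|D_U-\tilde D_U\|_F^2\lesssim r_0nL=o(Nn)$.

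(c) The entries of $\tilde X$ are independent, with variance of order $n^2$ and sub-Gaussian norm $O(n)$. By Chebyshev's inequality, all its singular values have order $n\sqrt N$. By Markov's inequality, $\|P_V\tilde X\|\le n\sqrt L$. So $X'=(I-P_V)X=(I-P_V)\tilde X$ satisfies $s_{\min}(X)\ge s_{\min}(X')\gtrsim n\sqrt N$.

An entry of $\tilde X^T\tilde D_{uj}$ is a sum of $N$ independent products, each with mean $O(n)$ and sub-exponential norm $O(n^{3/2})$. Bernstein's inequality and a union bound give the stated estimate. The bound on $P_V\tilde D_{uj}$ is a sub-Gaussian union bound, since $\dim V\le K'$. The span of $X$ lies in $V\oplus\operatorname{span}X'$, so
$$\|PD_{uj}\|\le\|P_VD_{uj}\|+\frac{\|\tilde X^T\tilde D_{uj}\|+\|P_V\tilde X\|\|P_V\tilde D_{uj}\|}{s_{\min}(X')}\lesssim\sqrt{nL}.$$

(d) The projections have rank at most $K'$ and are independent of $\epsilon$, so Markov's inequality applies to them. The other claims follow from the law of large numbers and sub-Gaussian union bounds, the last one conditionally on $\epsilon$. ∎

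From now on we work on this event. The next bounds are uniform in $x$, so they apply to data-dependent labelings.

**Lemma 3.** For every $x$ and every symmetric $C'$,
$$\|D(x)-D\|\lesssim\sqrt{nr}+r\sqrt L,\tag{1}$$
$$f(z,C')-f(x,C')=\sum_{u\in E}\sum_j(C'_{z_uj}-C'_{x_uj})\big(D_{uj}+D_{uj}(x)\big).\tag{2}$$
If $r\le r_0$ and $|U|\le2r_0$, then Lemma 2(b) also holds for $D_U(x)$, and
$$\|X(x)-X\|\lesssim\sqrt{Nnr},\qquad s_{\min}(X(x))\gtrsim n\sqrt N,\qquad\|P(x)-P\|\lesssim\sqrt{r/n},\qquad\|P(x)D_U(x)\|=o(\sqrt{Nn}).$$

*Proof.* We have $D_{uj}(x)-D_{uj}=\sum_{v\in E}p_vA_{uv}$, with $|p_v|\le1$ independent of $u$. Bound the noise part by Lemma 2(a) and the mean part by its Frobenius norm. This gives (1). For (2), change the first label of each pair from $z_u$ to $x_u$, then the second, and use symmetry.

For $r\le r_0$, the right side of (1) is $O(\sqrt{nr})=o(\sqrt{Nn})$. This extends Lemma 2(b), and (2) then bounds $X(x)-X$. Both $X$ and $X(x)$ have full column rank, so $\|P(x)-P\|\le\|X(x)-X\|/s_{\min}(X)$. Finally,
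$$\|P(x)D_U(x)\|\le\|PD_U\|_F+\|P(x)-P\|\|D_U\|+\|D(x)-D\|,$$
and $\|PD_U\|_F\lesssim\sqrt{r_0nL}$. Each term is $o(\sqrt{Nn})$. ∎

For a node with $z_u=k$, define
$$\Lambda_{ul}=\sum_j\langle R_{lj}-R_{kj},\tilde D_{uj}\rangle,\qquad g_{ul}=2\sum_j(C_{lj}-C_{kj})D_{uj},\qquad T_{ul}=\Lambda_{ul}+\frac{\langle\epsilon,g_{ul}\rangle}\sigma.$$
Lemma 2(c) gives $|\Lambda_{ul}|\lesssim L$.

In the Gaussian model, the arrays $(\tilde D_{uj})_j$ and $(\tilde D_{vj})_j$ share only $G_{uv}$, so their largest canonical correlation is $O(1/n)$. For jointly Gaussian vectors, this number bounds the correlation of any square-integrable functions of them (Gebelein, 1941). Hence
$$\operatorname{Var}\sum_u\phi_u\big((\tilde D_{uj})_j\big)\lesssim\sum_u\operatorname{Var}\phi_u\big((\tilde D_{uj})_j\big).\tag{3}$$

**Lemma 4.** Fix $k\ne l$. Let $(W_u,\tau)$ be $(\Lambda_{ul},a_{kl})$ or, when $s>0$, $(T_{ul},a_{kl}+b_{kl})$. For each small fixed $\eta>0$, w.h.p.:

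(a) at most $n^{1-\tau+\eta}/(2K^2)$ nodes of community $k$ have $W_u\ge(4\tau-\eta)L$;

(b) in the Gaussian model with $\tau<1$, at least $n^{1-\tau-\eta}$ of them have $W_u\ge(4\tau+\eta)L$.

*Proof.* Condition on an $\epsilon$ that obeys the bounds on $\|\epsilon\|$, $\|\epsilon\|_\infty$ and $\|P_V\epsilon\|$ in Lemma 2(d). Then
$$W_u=\sum_j\langle h_j,\tilde D_{uj}\rangle+o(L),$$
where $h_j=R_{lj}-R_{kj}$ in the first case and $h_j=R_{lj}-R_{kj}+2\sigma^{-1}(C_{lj}-C_{kj})\epsilon$ in the second. Indeed, the mean of $g_{ul}$ contributes $O(\sigma^{-1}\sqrt{nL}\|P_V\epsilon\|)=O(L\sqrt{L/N})$. The same bound controls the cross term in $\sum_jn_j\|h_j\|^2$. So the linear form has variance $(8\tau+o(1))L$, and its coefficients tend to zero uniformly.

Assumption 1 gives $\mathbb Ee^{tG^{(m)}_{uv}}\le e^{(1+o(1))t^2/2}$, uniformly for $t=o(1)$. Thus $\mathbb Ee^{W_u/2}\le n^{\tau+o(1)}$, and
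$$\mathbb P\{W_u\ge(4\tau-\eta)L\}\le n^{-\tau+\eta/2+o(1)}.$$
Markov's inequality proves (a).

In the Gaussian model, the event in (b) has probability $n^{-(4\tau+\eta)^2/(16\tau)+o(1)}\ge n^{-\tau-3\eta/4}$. By (3), the variance of the count is at most a constant times its mean. Chebyshev's inequality proves (b). ∎

### A.2 Proof of Theorem 1

We write $p$ for densities and posterior probabilities in the Gaussian model. The network log-likelihood ratio for moving only $u$ to label $l$ is
$$\ell_{ul}=\Lambda_{ul}-\tfrac12\sum_{v\ne u}\|R_{lz_v}-R_{z_uz_v}\|^2.$$

**Lemma 5.** W.h.p., for all $x$,
$$\log\frac{p(A\mid x)}{p(A\mid z)}=\sum_{u\in E}\ell_{ux_u}+O\big(rL\sqrt{r/n}\big).$$

*Proof.* The log-likelihood ratio and the sum differ only through pairs inside $E$. For fixed $x$, their difference is Gaussian with mean and variance $O(r^2L/n)$. Take a union bound over $r\ge1$ and the at most $(Kn)^r$ labelings at distance $r$. ∎

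**Lemma 6.** (a) Suppose the posterior probability of $z$ given some data is at most $e^{-t}$ w.h.p., where $t\to\infty$. Then every estimator based on those data has $d(\hat z,z)\ge t/(2L)$ w.h.p.

(b) Suppose $Y$ lies w.h.p. in one of $K!$ balls of radius $\rho\sqrt N$ whose centers are functions of $A$. Then w.h.p.
$$p(z\mid A,Y)\le n\,(e\rho^2/\sigma^2)^{N/2}\,p(z\mid A).$$

*Proof.* (a) At most $K!(Kn)^{t/(2L)}$ labelings are within loss $t/(2L)$ of $\hat z$. Those with posterior probability at most $e^{-t}$ have total posterior probability $o(1)$.

(b) Each ball has volume at most $(2\pi e\rho^2)^{N/2}$. Hence $p(Y\mid A)\ge n^{-1}(2\pi e\rho^2)^{-N/2}$, except with probability $K!/n+o(1)$. Also $p(Y\mid A,z)\le(2\pi\sigma^2)^{-N/2}$. Apply Bayes' rule. ∎

*Networks alone.* Let $a=a_{kl}<1$ and $r=\lceil n^{1-a-\eta}\rceil$, with $\eta$ small. By Lemma 4(b), there are $r$ nodes of community $k$ with $\Lambda_{ul}\ge(4a+\eta)L$. Each has $\ell_{ul}\ge(\eta-o(1))L$.

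Let $x$ move these nodes to $l$. The prior ratio is $e^{O(r)}$, so Lemma 5 gives, w.h.p.,
$$p(z\mid A)\le\frac{p(z\mid A)}{p(x\mid A)}\le e^{-\eta rL/2}.\tag{4}$$
Lemma 6(a) gives at least $\eta r/4$ errors. Since $\eta$ is arbitrary, the second claim follows.

*The case $a+\alpha<1$.* Choose $\eta<1-a-\alpha$, so that $N=o(r)$. Lemma 2 gives $\|Y\|\le n^2$, so Lemma 6(b) applies with $\rho=n^2$. As $\sigma\ge n^{-c}$, conditioning on $Y$ multiplies (4) by at most $e^{O(NL)}=e^{o(rL)}$. Apply Lemma 6(a) again.

*The case $a+\alpha\ge1$.* Since $\theta<1$, we have $s>0$. Let $\theta=a_{kl}+b_{kl}$ and $r=\lceil n^{1-\theta-\eta}\rceil$. Then $r\le r_0$, because $1-\theta\le\alpha$. By Lemma 4(b), we can choose a set $E$ of $r$ nodes in community $k$ with $T_{ul}\ge(4\theta+\eta)L$. Let $x$ move them to $l$.

By (1), (2) and Lemma 2(b), the vector $w=f(x,C)-f(z,C)$ satisfies
$$\Big\|w-\sum_{u\in E}g_{ul}\Big\|\lesssim r\sqrt n,\qquad\|w\|^2=(4c_{kl}+o(1))Nnr.$$
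Also $\sigma^{-1}\|\epsilon\|r\sqrt n\lesssim r\sqrt L$. The response log-likelihood ratio is therefore
$$\frac{\langle\epsilon,w\rangle}\sigma-\frac{\|w\|^2}{2\sigma^2}=\sum_{u\in E}\Big(\frac{\langle\epsilon,g_{ul}\rangle}\sigma-4b_{kl}L\Big)+o(rL).$$
Adding Lemma 5 and the prior ratio gives
$$\log\frac{p(x\mid A,Y)}{p(z\mid A,Y)}=\sum_{u\in E}(T_{ul}-4\theta L)+o(rL)\ge\eta rL/2.$$
Lemma 6(a) completes the proof. ∎

### A.3 Proof of Proposition 1

(a) Put $M_{uv}=R'_{x_ux_v}-R_{z_uz_v}$ for $u\ne v$, and $|M|^2=\sum_{u\ne v}\|M_{uv}\|^2$. Optimality gives $|M|^2\le2\sum\langle G_{uv},M_{uv}\rangle$. Off the diagonal, $M$ is constant on each of at most $K^4$ products of node sets. Lemma 2(a), applied to their indicators, bounds the right side by $O(\sqrt n|M|)$. So $|M|^2\lesssim n$. Apply Lemma 1 with $\Delta\asymp L$.

(b) For $u\ne v$,
$$N(\hat\Sigma-ZFZ^T)_{uv}=\langle\mu,G_{uv}\rangle+\langle Y-\mu,A_{uv}\rangle,$$
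and the diagonal entries of this matrix are $O(nL)$. We have $\|\mu\|\lesssim n^{3/2}\sqrt L$ and $\|Y-\mu\|\lesssim n\sqrt N$. Lemma 2(a) gives $\|\hat\Sigma-ZFZ^T\|\lesssim n^2\sqrt L/N$.

Since $ZFZ^T$ has rank at most $K$, it follows that $\|\hat\Sigma_K-ZFZ^T\|_F^2\lesssim n^4L/N^2$. The matrix of fitted $K$-means centers obeys the same bound, because $ZFZ^T$ is a feasible fit. Apply Lemma 1 with $\Delta\asymp n^3L^2/N^2$, which Condition 1 provides. ∎

### A.4 Proof of Theorem 2

**Lemma 7.** Fix a sequence $\delta_n\to0$. Uniformly over $x$ with $r\le\delta_nn$, we have $\|\hat R_{kl}(x)-R_{kl}\|=o(\sqrt{L/n})$. Moreover, all but at most $r/4$ nodes satisfy, for $k=z_u$ and all $l\ne k$,
$$S_u(l;x)-S_u(k;x)=\Lambda_{ul}-4a_{kl}L+o(L).$$

*Proof.* Lemma 2(c) gives $\|\hat R_{kl}(z)-R_{kl}\|\lesssim\sqrt N/n$ and
$$|\langle\hat R_{lj}(z)-R_{lj},D_{uj}\rangle|\lesssim\sqrt{NL/n}=o(1).$$
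Expanding the score now proves the lemma at $x=z$, for every node.

By Lemma 2(a), $\|D_E\|\lesssim n+\sqrt{rnL}$. Then (1) and (2) give $\|X(x)-X\|\lesssim n\sqrt r+r\sqrt{nL}$. Cell sizes have order $n^2$ and change by a factor $1+O(r/n)$. Hence
$$\|\hat R_{kl}(x)-\hat R_{kl}(z)\|\lesssim\frac{\sqrt r}n+\frac rn\sqrt{\frac Ln}=o\Big(\frac{\sqrt{rL}}n\Big).$$
This proves the first claim. It also shows that the quadratic terms of $S_u$ change by $o(L)$.

The change in a linear term is
$$\langle\hat R_{lj}(x),D_{uj}(x)-D_{uj}\rangle+\langle\hat R_{lj}(x)-\hat R_{lj}(z),D_{uj}\rangle.$$
By (1) and $\|D\|\lesssim n\sqrt L$, its Euclidean norm over $u\in[n]$ is at most a constant times
$$\sqrt{L/n}\,(\sqrt{nr}+r\sqrt L)+o(\sqrt{rL}/n)\,n\sqrt L=o(L\sqrt r).$$
So, for a suitable $o(L)$ cutoff, at most $r/4$ nodes exceed the cutoff. ∎

**Lemma 8.** Uniformly over $x$ with $r\le r_0$, all but at most $r/2$ nodes satisfy, for $k=z_u$ and all $l\ne k$,
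$$Q_u(k;x)-Q_u(l;x)=\sigma\langle\epsilon,g_{ul}\rangle-2c_{kl}Nn+\frac{sNn}L(\Lambda_{ul}-4a_{kl}L)+o(Nn).\tag{5}$$

*Proof.* Put $w=f(z,C)-f(x,C)$, so that $Y=f(x,C)+w+\sigma\epsilon$ and $e=(I-P(x))(w+\sigma\epsilon)$. Lemmas 2 and 3 and the bound $\sigma^2\lesssim Nn/L$ give
$$\|w\|\lesssim\sqrt{Nnr},\qquad\|\hat C-C\|\lesssim\sqrt{r/n}+\sigma/n=o(1),$$
$$\|P(x)(w+\sigma\epsilon)\|\lesssim\sqrt{Nnr}+\sigma\sqrt L+\sigma\sqrt{rN/n}\lesssim\sqrt{Nn(r+1)}.$$
In particular, $\hat\sigma=(1+o(1))\sigma+O(\sqrt{n(r+1)})$, and so $\hat\sigma^2=(s+o(1))Nn/L$.

Let $\beta_{vj}=2(\hat C_{z_vj}-\hat C_{x_vj})$. This vector is supported on $E\times[K]$ and has norm $O(\sqrt r)$. By (1) and (2), $w=D(x)\beta+w'$ with $\|w'\|=o(\sqrt{Nnr})$. Therefore
$$e_u(z_u)=\sigma\epsilon+\sum_{v\ne u}\sum_i\beta_{vi}D_{vi}(x)+w'-P(x)(w+\sigma\epsilon).$$

Define $\Delta_{uj}=\langle e_u(z_u),D_{uj}(x)\rangle-\sigma\langle\epsilon,D_{uj}\rangle$. Fix $U$ with $|U|\le r_0$. The four terms above contribute to the Euclidean norm of $(\Delta_{uj})_{u\in U,j}$ as follows.

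- The first contributes at most $\sigma\|\epsilon\|\|D(x)-D\|\lesssim Nn\sqrt{r/L}$.
- The second is part of the vector obtained by applying to $\beta$ the Gram matrix of $D_{U\cup E}(x)$, with its $K\times K$ diagonal blocks removed. That matrix has norm $o(Nn)$ by Lemma 3, so the contribution is $o(Nn\sqrt r)$.
- The third contributes at most $\|D_U(x)\|\|w'\|=o(Nn\sqrt r)$.
- The fourth contributes at most $\|P(x)D_U(x)\|\|P(x)(w+\sigma\epsilon)\|=o(Nn\sqrt{r+1})$.

Thus $\sum_{u\in U,j}\Delta_{uj}^2\le\omega_n(Nn)^2(r+1)$, where $\omega_n\to0$ does not depend on $x$ or $U$. Call $u$ exceptional if $\max_j|\Delta_{uj}|>\sqrt{8\omega_n}\,Nn$. Any set of at most $r_0$ exceptional nodes has size at most $(r+1)/8<r_0$. So the total number of exceptional nodes is at most $\lfloor(r+1)/8\rfloor\le r/4$.

Finally, put $\hat g=2\sum_j(\hat C_{lj}-\hat C_{kj})D_{uj}(x)$. Then
$$\tfrac12\|e_u(k)\|^2-\tfrac12\|e_u(l)\|^2=\langle e_u(k),\hat g\rangle-\tfrac12\|\hat g\|^2.$$
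Lemma 3 gives $\|\hat g\|^2=(4c_{kl}+o(1))Nn$. Since $\sigma|\langle\epsilon,D_{uj}\rangle|\lesssim Nn$, a node that is not exceptional has $\langle e_u(k),\hat g\rangle=\sigma\langle\epsilon,g_{ul}\rangle+o(Nn)$. Add the network term from Lemma 7, using $|\Lambda_{ul}|\lesssim L$. ∎

We now prove the theorem. Take $\eta$ small, and permute the initial labels so that their distance from $z$ equals the loss. Let $\mathcal B_1$ be the set of nodes with $\Lambda_{ul}\ge(4a_{z_ul}-\eta)L$ for some $l\ne z_u$. By Lemma 4(a), $|\mathcal B_1|\le n^{1-a+\eta}/2$ w.h.p.

Choose $\delta_n\to0$ so that $\delta_nn$ exceeds $n^{1-a+\eta}$ and, w.h.p., the initial error. By Lemma 7, an update in Step 1 turns $r\le\delta_nn$ errors into at most $|\mathcal B_1|+r/2\le\delta_nn$ errors. After $\lceil\log_2n\rceil+1$ updates, fewer than $2|\mathcal B_1|+1$ errors remain. This proves the first claim. Lemma 7 also gives $\hat a\to a$, so the algorithm stops at Step 2 if $a+\alpha<1$.

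If $a+\alpha>1$, Step 3 starts with at most $n^{1-a+\eta}\le r_0$ errors. There are two cases.

- If $s=0$, Lemma 2(d) shows that (5) equals $-2c_{kl}Nn+o(Nn)<0$. Set $\mathcal B_2=\emptyset$.
- If $s>0$, dividing (5) by $\sigma^2$ gives $T_{ul}-4(a_{kl}+b_{kl})L+o(L)$. Let $\mathcal B_2$ be the set of nodes with $T_{ul}\ge(4(a_{z_ul}+b_{z_ul})-\eta)L$ for some $l\ne z_u$.

In both cases, $|\mathcal B_2|\le n^{1-\theta+\eta}/2\le r_0/2$ w.h.p. Each update turns $r\le r_0$ errors into at most $|\mathcal B_2|+r/2\le r_0$ errors. The final number is at most $2|\mathcal B_2|$. ∎

### A.5 Proof of Theorem 3

Fix a small $\eta\in(0,a/3)$ and put $r_1=n^{\alpha+\eta}$. By Proposition 1(a) and Step 1 of Algorithm 2, there is an estimator $\check z$, based on $A$ alone, with $d(\check z,z)\le r_1/2$ w.h.p.

*Step 1: the entropy left by the networks.* We show that
$$-\log p(z\mid A)=(1+o_P(1))H.\tag{6}$$
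Define
$$\lambda_{kl}=\sum_j\Big\{\sqrt{n\nu_j}\langle R_{lj}-R_{kj},\xi_j\rangle-\frac{n\nu_j}2\|R_{lj}-R_{kj}\|^2\Big\},$$
which has law $\mathcal N(-4J_{kl},8J_{kl})$ for $l\ne k$. Bayes' rule gives
$$H=n\sum_k\nu_k\,\mathbb E\log\sum_l\frac{\nu_l}{\nu_k}e^{\lambda_{kl}}.$$
We have $\log(1+y)+\log^2(1+y)\lesssim\sqrt y$ for $y\ge0$. Also $\mathbb Ee^{\lambda_{kl}/2}=e^{-J_{kl}}$ and $\mathbb P(\lambda_{kl}\ge0)=e^{-(1+o(1))J_{kl}}$. Together these give $H=n^{1-a+o(1)}=n^{\alpha+o(1)}$.

Put $\Omega_u=\sum_l(\nu_l/\nu_{z_u})e^{\ell_{ul}}\ge1$. For $z_u=k$, the vector $(\ell_{ul})_l$ has the law of $(\lambda_{kl})_l$ with $n\nu_j$ replaced by $n_j-1\{j=k\}$. Couple the two using the same $\xi_j$. They differ by $o(1)$ when $\max_j\|P_V\xi_j\|\le L$, an event that fails with probability at most $e^{-cL^2}$.

Since $\log(1+ty)\le t\log(1+y)$ for $t\ge1$, we get $\sum_u\mathbb E\log\Omega_u=(1+o(1))H$. The failure event is negligible by Cauchy–Schwarz, because $\mathbb E\log^2\Omega_u\le n^{-a+o(1)}$. The last bound and (3) also give
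$$\sum_u\log\Omega_u=(1+o_P(1))H.\tag{7}$$

Consider the Hamming balls of radius $r_1/2$ around the $K!$ relabelings of $\check z$. For each ball, the probability that it contains $z$ and has posterior mass below $1/n$ is at most $1/n$. So w.h.p. the Hamming ball $\mathcal N$ of radius $r_1$ around $z$ has posterior mass at least $1/n$.

On $\mathcal N$, the error in Lemma 5 is $O(r_1L\sqrt{r_1/n})=o(H)$. Hence
$$-\log p(z\mid A)=\log\sum_{x\in\mathcal N}\prod_u\frac{\nu_{x_u}}{\nu_{z_u}}e^{\ell_{ux_u}}+o(H).$$
The same sum over all labelings equals $\prod_u\Omega_u$. Under the corresponding product distribution, the expected distance from $z$ is
$$\sum_u(1-1/\Omega_u)\le\sum_u\log\Omega_u=o_P(r_1).$$
By Markov's inequality, $\mathcal N$ carries at least half of the sum w.h.p. Now (7) proves (6).

*Step 2: part (b).* Let $x$ be the relabeling of $\check z$ closest to $z$. Split its error set $E$ into at most $n^{\eta+o(1)}$ sets of size at most $r_0$. Lemma 2(b) and (1) give
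$$\|D_E\|^2+\|D(x)-D\|^2\le n^{\eta+o(1)}Nn.$$
By (2) and $\gamma<1+\alpha$, it follows that $\|Y-f(x,C)\|^2\le Nn^{1+\alpha+3\eta}$ w.h.p. Apply Lemma 6(b) with $\rho^2=n^{1+\alpha+3\eta}$. With (6), this yields
$$-\log p(z\mid A,Y)\ge(1-o_P(1))H-H^*-2\eta NL.$$
For small $\eta$, the right side is at least a positive constant times $NL$. Lemma 6(a) proves (b).

*Step 3: part (a).* Apply one orthogonal transformation of $\mathbb R^N$ to $Y$ and to all $A_{uv}$, chosen so that $V$ lies in the first $K'$ coordinates. The model keeps its form, and $p(\cdot\mid A)$ depends only on those coordinates. The last $N'=N-K'$ coordinates of the edges are independent standard normals. They are independent of $z$ and of the first $K'$ coordinates.

Let $\mathcal L=\{x:p(x\mid A)\ge e^{-(1+\eta)H}\}$. This list has at most $e^{(1+\eta)H}$ elements, and contains $z$ w.h.p. by (6). Estimate $z$ by the element of $\mathcal L$ that minimizes $\|Y-f(x,C)\|$ on the last $N'$ coordinates.

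Condition on $z$ and $\mathcal L$, and fix $x$. On the last $N'$ coordinates, $w=f(z,C)-f(x,C)$ has law $\mathcal N(0,v_xI)$, where Lemma 1 gives
$$v_x=2\sum_{u\ne v}(C_{x_ux_v}-C_{z_uz_v})^2\ge4cn\,d(x,z)$$
for some constant $c>0$. The probability that $x$ fits at least as well as $z$ is at most
$$\mathbb Ee^{-\|w\|^2/(8\sigma^2)}\le\big(1+cn\,d(x,z)/\sigma^2\big)^{-N'/2}.$$

We have $\frac{N'}2\log(1+cnr_0/\sigma^2)=(1+o(1))H^*$. So the elements of $\mathcal L$ with $d(x,z)\ge r_0$ contribute at most
$$\exp\{(1+\eta)H-(1+o(1))H^*\},$$
which tends to zero for small $\eta$.

For $1\le t<r_0$, concavity gives $\log(1+cnt/\sigma^2)\ge t/r_0$ when $n$ is large. There are at most $K!(Kn)^t$ labelings with $d(x,z)=t$. Together they contribute at most
$$\sum_{t\ge1}K!(Kn)^te^{-tN'/(2r_0)},$$
which tends to zero because $N'/r_0\sim L^2$. This proves (a). ∎

## References

Abbe, E., Bandeira, A. S., and Hall, G. (2016). Exact recovery in the stochastic block model. *IEEE Trans. Inf. Theory*.

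Abbe, E. and Sandon, C. (2015). Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. *FOCS*.

Arroyo, J. and Levina, E. (2020). Simultaneous prediction and community detection for networks with application to neuroimaging. arXiv:2002.01645.

Asadi, A. R., Davoodi, A., Javadi, R., and Parvaresh, F. (2026). Exact recovery in the data block model. arXiv:2602.05852.

Basu, S., Mukherjee, M., Oettershagen, L., and Thejaswi, S. (2026). Query-limited community recovery in stochastic block models. arXiv:2606.02055.

Blumensath, T. and Davies, M. E. (2009). Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.*

Candès, E. J. and Tao, T. (2005). Decoding by linear programming. *IEEE Trans. Inf. Theory*.

Chen, S., Liu, S., and Ma, Z. (2022). Global and individualized community detection in inhomogeneous multilayer networks. *Ann. Statist.*

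Dreveton, M., Fernandes, F., and Figueiredo, D. (2023). Exact recovery and Bregman hard clustering of node-attributed stochastic block model. *NeurIPS*.

Gadde, A., En Gad, E., Avestimehr, S., and Ortega, A. (2016). Active learning for community detection in stochastic block models. arXiv:1605.02372.

Gao, C., Ma, Z., Zhang, A. Y., and Zhou, H. H. (2017). Achieving optimal misclassification proportion in stochastic block models. *J. Mach. Learn. Res.*

Gao, C. and Zhang, A. Y. (2022). Iterative algorithm for discrete structure recovery. *Ann. Statist.*

Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Z. Angew. Math. Mech.*

Kanungo, T., Mount, D. M., Netanyahu, N. S., Piatko, C. D., Silverman, R., and Wu, A. Y. (2004). A local search approximation algorithm for k-means clustering. *Comput. Geom.*

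Lei, J., Zhang, A. R., and Zhu, Z. (2023). Computational and statistical thresholds in multi-layer stochastic block models. arXiv:2311.07773.

Mossel, E., Neeman, J., and Sly, A. (2016). Consistency thresholds for the planted bisection model. *Electron. J. Probab.*

Reeves, G., Xu, J., and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. *COLT*.

Saad, H. and Nosratinia, A. (2018). Community detection with side information: exact recovery under the stochastic block model. arXiv:1805.08901.

Slepian, D. and Wolf, J. K. (1973). Noiseless coding of correlated information sources. *IEEE Trans. Inf. Theory*.

Xu, M., Jog, V., and Loh, P.-L. (2020). Optimal rates for community estimation in the weighted stochastic block model. *Ann. Statist.*

Zhang, A. Y. and Zhou, H. H. (2016). Minimax rates of community detection in stochastic block models. *Ann. Statist.*
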